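# Minimax Joint Covariance Estimation with Unknown Linear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $K$ covariance matrices of size $p\times p$, each from $n$ Gaussian samples, when they share an unknown linear structure of dimension $r$. The usual low-rank model is vacuous unless $K>r$, and for most standard structures $r$ is at least of order $p$. We show that the price of not knowing the structure is governed by a second quantity: the cost $\gamma$ of writing a map that preserves the structure as a sum of terms $X\mapsto AXB^T$. In any unknown orthonormal basis, $\gamma$ is bounded for diagonal, banded, circulant and proper complex covariances, and at most logarithmic for Toeplitz ones. For every $n\ge1$, the minimax squared Frobenius error per group is of order
$$\min\Big\{p,\ \frac{p^2}{n},\ \frac rn+\min\Big(\frac{rp^2}{nK},\ \gamma\sqrt{\frac{p^3}{nK}}\Big)\Big\},$$
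except in a logarithmic window of sample sizes, where our bounds differ by a factor of order at most $\sqrt{\log(e+p/n)}$. A structure can therefore be exploited long before the covariances span it. We also give a convex program that competes with the best linear covariance estimator of bounded complexity and attains the new term of the rate when $n\ge p$.

## I. Introduction

When the number of measurements is comparable to their dimension or smaller, the Sample Covariance Matrix (SCM) is inaccurate and must be regularized. Linear constraints are a standard remedy. Tapering exploits bandedness [2], averaging along diagonals exploits stationarity [3], and averaging over a group exploits symmetry [4]. Each of these methods applies a linear map to the SCM. Each needs the type of the structure and the coordinates in which it holds.

Soloveychik and Wiesel [1] proposed to learn the structure from heterogeneous groups of measurements. They assumed that $K\ge p(p+1)/2$ covariances lie in an $r$ dimensional affine subspace, and applied a Truncated SVD (TSVD) to the vectorized SCMs. Their upper bound and their Cramer-Rao bound both give an error per group of order
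$$\frac rn+\frac{rp^2}{nK}.\tag{1}$$
The first term is the error with a known structure, and the second is the cost of learning it. Later work on linear relations between populations includes linear pooling of SCMs [5], subspace recovery under heterogeneous noise [6], and tests for the dimension of the span [7]. Other methods fix the type of the structure, such as common eigenvectors [8], a shared eigenspace [9], [10], or a symmetry group selected from the data [11]. To our knowledge, (1) remains the benchmark when the type is unknown. It offers no gain over the SCM when $K\le r$.

This paper determines how many groups are really needed. We introduce a complexity $\gamma$ of a linear structure and prove that the cost of learning is the smaller of $rp^2/(nK)$ and $\gamma\sqrt{p^3/(nK)}$. Up to a logarithm, the total number of samples needed to learn the structure is $p\min(r,\gamma^2)$, in place of $pr$. For all five examples of [1], this is within logarithmic factors of the number needed to estimate a single covariance matrix. The result requires no symmetry, eigenvalue gap, or lower bound on the eigenvalues, and it allows one sample per group.

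Several ingredients are known. Our main upper bound combines Maurey's sampling argument [12], the Ahlswede-Winter trace bound [13], and model selection in the spirit of [14]. Sampling was used to shorten representations of quantum channels in [15]. Our convex program uses the Choi or Van Loan-Pitsianis rearrangement [16], [17]. Its nuclear norm was used in [18], [19] to regularize a single covariance, whereas we apply it to the estimator. Supervised regression with completely positive maps of low Kraus rank was studied in [20]. Our moment comparison follows an idea of Haagerup and Thorbjørnsen [21].

Section II defines the model and computes the complexity of the examples. Section III gives the lower bound. Section IV presents an estimator that matches it, and Section V a polynomial-time algorithm. Technical proofs are in the appendices.

### A. Notations

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. For a tuple $Y=(Y_1,\dots,Y_K)$ of $p\times p$ matrices, $\|Y\|^2=\sum_k\|Y_k\|_F^2$. A *map* is a linear operator on the Euclidean space $\mathbb R^{p\times p}$, and $\mathrm{Id}$ is the identity map. The letters $c,C,c_0,C_0,\dots$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

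## II. Problem Formulation and Examples

We observe independent vectors
$$x_k^i\sim\mathcal N(0,Q_k),\qquad i=1,\dots,n,\quad k=1,\dots,K.$$
Their SCMs are $S_k=\frac1n\sum_i x_k^ix_k^{iT}$. The tuple $Q=(Q_1,\dots,Q_K)$ belongs to
$$\mathcal B=\{Q:\ 0\preceq Q_k\preceq I\text{ for all }k\}.$$
A general spectral bound $\overline\lambda$ multiplies all errors below by $\overline\lambda^2$. We measure performance by the mean squared error per group,
$$\mathrm{MSE}=\frac1K\,\mathbb E\|\widehat Q-Q\|^2 .$$

**Definition 1.** The *degrees of freedom* $d(\Psi)$ of a map $\Psi$ is the sum of its squared singular values. Its *complexity* is
$$\gamma(\Psi)=\min\Big\{\sum_j\|A_j\|_2\|B_j\|_2:\ \Psi(X)=\sum_jA_jXB_j^T\text{ for all }X\Big\}.$$

Thus $\gamma$ is the projective tensor norm. It is submultiplicative and bounds the largest singular value of $\Psi$. For an orthogonal projection, $d(\Psi)$ is the dimension of its range. Since $\mathrm{Var}(x^TTx)\le2\|T\|_F^2$ for each sample $x$, every map satisfies
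$$\mathbb E\|\Psi(S_k-Q_k)\|_F^2\le 2d(\Psi)/n.\tag{2}$$

**Definition 2.** The class $\mathcal F(r,\gamma)$ consists of all $Q\in\mathcal B$ for which some map $\Psi$ satisfies
$$\Psi(Q_k)=Q_k\ \text{ for all }k,\qquad d(\Psi)\le r,\qquad\gamma(\Psi)\le\gamma .$$
Its minimax error is $R^*(r,\gamma)=\inf_{\widehat Q}\sup_{Q\in\mathcal F(r,\gamma)}\mathrm{MSE}$.

The mutual structure is the space fixed by $\Psi$, whose dimension is at most $r$. An oracle who knows $\Psi$ has the unbiased estimator $\Psi(S_k)$, with error at most $2r/n$. The class $\mathcal F(r,\infty)$ consists exactly of the tuples in $\mathcal B$ spanning at most $r$ dimensions. It is the model of [1], with the affine offset counted as one dimension.

The common structures have small complexity. The banded and Toeplitz claims are proved in Appendix A.

- **Diagonal, Circulant, Proper Complex.** The projection is an average of maps $X\mapsto UXU^T$ over a group of orthogonal matrices, so $\gamma\le1$. The values of $d$ are $p$, $p$ and $p^2/2$.
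- **Banded.** For bandwidth $b\ge1$, a trapezoidal taper has $d\le4bp$ and $\gamma\lesssim1$.
- **Toeplitz.** The projection has $d=2p-1$ and $\gamma\lesssim\log(2p)$. For moving average covariances of order $1\le b\le p/4$, one can take $d\le4b$ and $\gamma\lesssim1$.
- **Sparse.** Suppose the common support has at most $\Delta$ entries per row. The entries of its indicator matrix are inner products of vectors of lengths at most $\sqrt\Delta$ and $1$. By Grothendieck's inequality [22], this matrix lies in $2\sqrt\Delta$ times the convex hull of the rank-one sign matrices. Entrywise multiplication by it therefore has $d\le\Delta p$ and $\gamma\le2\sqrt\Delta$.

Replacing every $Q_k$ by $WQ_kW^T$ conjugates $\Psi$. This preserves $d$ and $\gamma$ if $W$ is orthogonal, and changes them by bounded factors if $W$ has bounded condition number. All the examples thus remain valid after an unknown, well-conditioned mixing of the sensors.

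## III. Lower Performance Bounds

We first establish what no estimator, biased or not, can beat. Set
$$\rho=\gamma\sqrt{\frac p{nK}},\qquad 
\psi=\min\Big\{p,\ \frac{p^2}n,\ \frac rn+\min\Big(\frac{rp^2}{nK},\ p\rho\Big)\Big\}.\tag{3}$$

**Theorem 1.** *For all $n,K\ge1$, $5\le r\le p^2$ and $\gamma\ge4$,*
$$R^*(r,\gamma)\ge c\,\psi .$$

*Proof.* See Appendix B. ∎

For $\gamma=\infty$ and $K\le r$, the bound is $c\min(p,p^2/n)$, which is the rate with no structure at all. So dimension alone cannot justify any improvement in rate when the groups are few.

## IV. Subspace Selection Algorithm

### A. The Basic Algorithm

An unknown map has $p^4$ parameters. The algorithm searches over much shorter descriptions and turns each one into a candidate subspace.

Fix a $1/2$-net $\mathcal A$ of the spectral unit ball of $\mathbb R^{p\times p}$, contained in that ball, with $|\mathcal A|\le5^{p^2}$. For $m\ge1$, let $\Omega_m$ be the set of maps
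$$\Phi(X)=\frac{4g}m\sum_{s=1}^mA_sXB_s^T,\qquad A_s,B_s\in\mathcal A,\quad g\in\{1,\dots,m\}.\tag{4}$$
Then $|\Omega_m|\le e^{5mp^2}$. Split the SVD of $\Phi$ as $\Phi=F+G$, where $F$ keeps the singular values larger than $1/2$. Define
$$W_\Phi=(\mathrm{Id}-G)^{-1}\,\mathrm{range}(F).$$

We use two kinds of models $V$ for the tuple $Q$, each with a size $D_V$:

1. For $\Phi\in\Omega_m$, take $V=(W_\Phi)^K$ and $D_V=K\dim W_\Phi+7mp^2$.
2. For $1\le j\le\min(K,p^2)$, take the tuples spanning at most $j$ dimensions, and $D_V=C_0\,j(K+p^2)$.

In each $V$, fix a maximal $\sqrt{D_V/n}$-separated set $\mathcal Y_V$. Let $\Pi$ be the Euclidean projection onto $\mathcal B$, and write $S=(S_1,\dots,S_K)$. Minimize
$$\|S-\Pi y\|^2+\kappa\big(\|y-\Pi y\|^2+D_V/n\big)\tag{5}$$
over $V$ and $y\in\mathcal Y_V$, and return $\widehat Q=\Pi\widehat y$. Here $C_0$ and $\kappa$ are large universal constants. The minimum exists because only finitely many candidates have penalty below any given level. The algorithm uses neither $r$ nor $\gamma$. It is an exhaustive search, and we address efficiency in Section V.

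### B. Upper Performance Bound

The structure need only hold approximately. Define
$$\beta(\Psi)=\frac1K\sum_k\|\Psi(Q_k)-Q_k\|_F^2,\qquad\Lambda=\log(1+p/n).$$

**Theorem 2.** *Let $n,K\ge1$ and $Q\in\mathcal B$. For every $\gamma\ge1$ and every map $\Psi$ with $\gamma(\Psi)\le\gamma$, the estimator (5) satisfies*
$$\mathrm{MSE}\lesssim\beta(\Psi)+\frac{d(\Psi)}n+p\rho\,(1+\rho\Lambda).\tag{6}$$
*If the $Q_k$ span at most $r\ge1$ dimensions, it also satisfies*
$$\mathrm{MSE}\lesssim\min\Big\{p,\ \frac{p^2}n,\ \frac rn+\frac{rp^2}{nK}\Big\}.\tag{7}$$

*Proof.* There are two steps. The algorithm does as well as the best model on its list, and the list contains a good model.

**Lemma 1.** *For every $Q\in\mathcal B$,*
$$\mathbb E\|\widehat Q-Q\|^2\lesssim\inf_V\big\{\mathrm{dist}^2(Q,V)+D_V/n\big\}.$$

*Proof.* See Appendix C. ∎

The next lemma is the main point. The approximation error decays like $1/m$, but the excess dimension decays exponentially.

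**Lemma 2.** *Let $1\le g\le m$ be integers, $\gamma(\Psi)\le g$, and $Q\in\mathcal B$. There is $\Phi\in\Omega_m$ such that*
$$\dim W_\Phi\le16\,d(\Psi)+6p^2e^{-m/(800g^2)},$$
$$\frac1K\sum_k\mathrm{dist}^2(Q_k,W_\Phi)\le8\beta(\Psi)+384\,\frac{g^2p}m .$$

*Proof.* The maximum of a linear functional over $\mathcal A$ is at least half its maximum over the unit ball. Hence that ball lies in the convex hull of $2\mathcal A$. It follows that there is a random pair $(A,B)\in\mathcal A^2$ with
$$\Psi(X)=4g\,\mathbb E[AXB^T]\quad\text{for all }X.$$
Form $\Phi$ as in (4) from $m$ independent copies of this pair. Since $\|Q_k\|_F^2\le p$,
$$\mathbb E\,\frac1K\sum_k\|(\Phi-\Psi)(Q_k)\|_F^2\le\frac{16g^2p}m.\tag{8}$$

Let $N$ count the singular values of $\Phi-\Psi$ that exceed $1/4$. Let $H_s$ be the symmetric dilation of the map $X\mapsto4gA_sXB_s^T-\Psi(X)$. The $H_s$ are independent, centered matrices of size $2p^2$ and norm at most $5g$. By convexity, $\mathbb Ee^{\theta H_s}\preceq\cosh(5g\theta)I$. Repeated use of the Golden-Thompson inequality, as in [13], gives for $\theta>0$
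$$e^{\theta m/4}\,\mathbb EN\le\mathbb E\,\mathrm{Tr}\,e^{\theta\sum_sH_s}\le2p^2e^{25mg^2\theta^2/2}.$$
Taking $\theta=1/(100g^2)$ yields
$$\mathbb EN\le2p^2e^{-m/(800g^2)}.\tag{9}$$

By Markov's inequality, some realization of $\Phi$ satisfies both (8) and (9), without expectations and with the right sides tripled. At most $16d(\Psi)$ singular values of $\Psi$ exceed $1/4$. Weyl's inequality gives $\mathrm{rank}\,F\le16d(\Psi)+N$, which is the first claim.

For the second claim, the identity $\Phi=F+G$ implies
$$Q_k=(\mathrm{Id}-G)^{-1}F(Q_k)+(\mathrm{Id}-G)^{-1}\big(Q_k-\Phi(Q_k)\big).$$
The first term belongs to $W_\Phi$, and $(\mathrm{Id}-G)^{-1}$ has norm at most $2$. Thus $\mathrm{dist}(Q_k,W_\Phi)\le2\|Q_k-\Phi(Q_k)\|_F$. Insert $\Psi(Q_k)$ and use the tripled bound (8). ∎

We return to the theorem. Rounding $\gamma$ up changes only constants, so assume it is an integer. Since $\widehat Q\in\mathcal B$, we always have $\mathrm{MSE}\le p$, and we may assume $\rho\le1$. For every $m\ge\gamma$, the two lemmas give
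$$\mathrm{MSE}\lesssim\beta(\Psi)+\frac{d(\Psi)}n+\frac{\gamma^2p}m+\frac{p^2}ne^{-m/(800\gamma^2)}+\frac{mp^2}{nK}.$$
Choose $m=\lceil\gamma^2(\rho^{-1}+800\Lambda)\rceil$. The last three terms are then at most
$$p\rho,\qquad pe^{-1/(800\rho)}\le800p\rho,\qquad Cp\rho(1+\rho\Lambda),$$
respectively. This proves (6). For (7), apply Lemma 1 to the models of the second kind with $j=\min(\lfloor r\rfloor,K,p^2)$ and with $j=\min(K,p^2)$. ∎

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *Let $n,K\ge1$, $5\le r\le p^2$ and $\gamma\ge4$. Then*
$$R^*(r,\gamma)\asymp\psi$$
*unless $\gamma^2p<nK<\gamma^2p\Lambda^2$. This window is empty when $n\ge p$. Inside it, $\psi\lesssim R^*(r,\gamma)\lesssim\psi\sqrt\Lambda$. The single estimator (5) attains these upper bounds for all $r$ and $\gamma$.*

*Proof.* If $\rho\ge1$, use (7). If $\rho\Lambda\le1$, use (6) and (7). Otherwise $\Lambda>1$, and we use in addition $\min(1,\rho^2\Lambda)\le\rho\sqrt\Lambda$. ∎

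For example, take $n=1$ and moving average covariances of order $b=o(p)$ in an unknown orthonormal basis. Then $\mathrm{MSE}/p\to0$ as soon as $K\gg p\log p$. The rate (1) needs $K\gg bp$.

## V. Convex Algorithm

### A. The Basic Algorithm

We now relax $\gamma$ to a tractable norm. For $\Psi(X)=\sum_jA_jXB_j^T$, define
$$J(\Psi)=\sum_j\mathrm{vec}(A_j)\,\mathrm{vec}(B_j)^T,\qquad\nu(\Psi)=\frac1p\|J(\Psi)\|_* .$$
The matrix $J(\Psi)$ depends only on $\Psi$, because
$$\langle Y,\Psi(X)\rangle=\langle J(\Psi),X\otimes Y\rangle.\tag{10}$$
Since $\|A\|_F\le\sqrt p\|A\|_2$, we have $\nu(\Psi)\le\gamma(\Psi)$. Appendix A shows that $\nu\lesssim1$ for the Toeplitz projection as well.

Let $n\ge2$. We compare the output of $\Psi$ on one sample with the other samples of the same group, using the criterion
$$\widehat L(\Psi)=\frac1K\sum_k\Big[\|\Psi(S_k)\|_F^2-\frac2{n(n-1)}\sum_{i\ne j}x_k^{jT}\,\Psi(x_k^ix_k^{iT})\,x_k^j\Big].$$
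Products of distinct samples also remove the noise bias in [6]. For a nonempty compact convex set $\mathcal C\subset\{\Psi:\nu(\Psi)\le g\}$, put
$$\widehat\Psi\in\arg\min_{\Psi\in\mathcal C}\widehat L(\Psi),\qquad\widehat Q_k=\widehat\Psi(S_k).\tag{11}$$

### B. How to Choose the Constraint Set?

One choice is the whole ball $\{\nu\le g\}$. A choice with no tuning parameter is the set of trace-preserving completely positive maps,
$$\Psi(X)=\sum_jA_jXA_j^T,\qquad\sum_jA_j^TA_j=I.$$
For these maps $J(\Psi)\succeq0$ and $\nu(\Psi)=1$, and the estimates are positive semidefinite. The set contains all averages over groups of orthogonal matrices and all positive semidefinite tapers with unit diagonal, in every orthonormal basis. It also contains linear shrinkage towards $\mathrm{Tr}(X)I/p$, and it is closed under mixtures and compositions.

For either choice, (11) is a semidefinite program of polynomial size. Solving it to accuracy $\eta$ adds $\eta$ to the bound below.

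### C. Upper Performance Bound

Denote the realized loss of a map by $L(\Psi)=\frac1K\sum_k\|\Psi(S_k)-Q_k\|_F^2$, and set
$$\varepsilon=\frac1{\sqrt K}\Big(\sqrt{\frac pn}+\frac pn\Big).$$

**Theorem 3.** *Let $n\ge2$ and $K\le e^{2p}$. For every $Q\in\mathcal B$, with no structural assumption,*
$$\mathbb E\Big[L(\widehat\Psi)-\min_{\Psi\in\mathcal C}L(\Psi)\Big]\lesssim g\,p\,(\varepsilon+\varepsilon^2).$$

*Proof.* By (10),
$$L(\Psi)-\widehat L(\Psi)=\frac1K\|Q\|^2+2\langle J(\Psi),\Xi\rangle,$$
where
$$\Xi=\frac1{Kn(n-1)}\sum_k\sum_{i\ne j}x_k^ix_k^{iT}\otimes(x_k^jx_k^{jT}-Q_k).$$
Since $\widehat\Psi$ minimizes $\widehat L$, every $\Psi\in\mathcal C$ satisfies
$$L(\widehat\Psi)-L(\Psi)\le2\langle J(\widehat\Psi)-J(\Psi),\Xi\rangle\le4gp\|\Xi\|_2 .$$
It remains to apply the following lemma, proved in Appendix D.

**Lemma 3.** *Under the assumptions of Theorem 3, $\mathbb E\|\Xi\|_2\lesssim\varepsilon+\varepsilon^2$.* ∎

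**Corollary 2.** *Let $n\ge\max(p,2)$ and $K\le e^{2p}$. Suppose all $Q_k$ are fixed by a map with $d\le r$ and $\nu\le g$. Then (11) with $\mathcal C=\{\nu\le g\}$ satisfies*
$$\mathrm{MSE}\lesssim\frac rn+g\sqrt{\frac{p^3}{nK}}.$$

*Proof.* Combine Theorem 3 with (2). ∎

When $n\ge p$ and $p\rho\le rp^2/(nK)$, we automatically have $K\le p^4\le e^{2p}$. So for $n\ge p$, the convex algorithm with $g=\gamma$ is minimax optimal whenever the minimum in (3) is $r/n+p\rho$.

As an illustration, take $n=p$ and Toeplitz or tridiagonal covariances in an unknown orthonormal basis. The rate (1) gives no improvement over the trivial error $p$ until $K$ is of order $p$. Corollary 2 gives $\mathrm{MSE}\lesssim1+p/\sqrt K$. Any fixed factor of improvement thus needs a number of groups that does not grow with the dimension.

## VI. Conclusion

The cost of learning a mutual linear structure depends on its complexity as well as its dimension. We determined this cost up to constants, outside one logarithmic window. For the standard structures it becomes small long before the observed covariances span the structure.

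Two questions remain open. We do not know whether the extra factor inside the window is necessary. Also, for $n\ll p$ and bounded $\gamma$, our polynomial-time guarantee needs $K\gg(p/n)^2$, while exhaustive search needs only $K\gg(p/n)\Lambda$. This resembles the computational gap in tensor SVD [23], but we prove no hardness result.

## Appendix A

*Proof of the banded and Toeplitz claims.* Call $w:\mathbb Z\to\mathbb R$ an *$h$-window* if it is supported on an interval of length at most $4h$, is bounded by $C$, and has increments bounded by $C/h$. Cauchy-Schwarz with the weight $1+h^2|1-e^{i\omega}|^2$, followed by Parseval's identity, gives
$$\int_{-\pi}^{\pi}|\widehat w(\omega)|\,d\omega\lesssim h^{-1/2}\big(\|w\|_{\ell_2}+h\|w(\cdot+1)-w\|_{\ell_2}\big)\lesssim1.$$
Multiplying the $(i,j)$ entries by $\cos(\omega(j-i)+\theta)$ is a sum of two maps $X\mapsto AXB^T$ with diagonal contractions $A,B$. By Fourier inversion, multiplying them by $w(j-i)$ has complexity $O(1)$. For the banded claim, take the trapezoid equal to $1$ on $[-b,b]$ and to $0$ outside $(-2b,2b)$.

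On $h\times h$ matrices define
$$\Gamma_h(X)=\frac1h\sum_{|s|<h}Z_sXZ_s^T,$$
where $Z_s$ is the noncyclic shift by $s$. This map replaces each entry by the sum along its diagonal, divided by $h$. It has complexity at most $2$.

Let $\ell=p-|j-i|$ be the length of a diagonal. For $a\ge0$, let $\phi_a(\ell)$ be the piecewise linear hat with peak $1$ at $2^a$ and support $(2^{a-1},2^{a+1})$. These hats sum to $1$ for $\ell\ge1$.

If $h=2^{a+1}\le p$, every diagonal on which $\phi_a\ne0$ lies entirely in the upper right or lower left $h\times h$ corner. In each corner, apply $\Gamma_h$ and then the $h$-window $\phi_a(\ell)h/\ell$ on the diagonals of that side. The remaining hats sum to a function $\phi$ that vanishes for $\ell\le p/4$. For this part, apply $\Gamma_p$ and then the $p$-window $\phi(\ell)p/\ell$.

These $O(\log 2p)$ maps sum to the Toeplitz projection, and each has complexity $O(1)$. A map acting on an $h\times h$ block has $\nu\le\gamma h/p$, because its factors can be taken of rank at most $h$. Summing over dyadic $h$ gives $\nu\lesssim1$. For moving averages, apply $\Gamma_p$ and then the trapezoid multiplied by $p/\ell$. ∎

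## Appendix B

*Proof of Theorem 1.* We bound the cost of learning the structure and the cost of estimating within it separately.

**A family of structures.** Let $h$ be the largest power of two with $3h\le p$. Let $s$ be a power of two, put $M=s^2$, and assume
$$M\le\min\Big(K,\,h^2,\,\frac{r-1}4\Big),\qquad 
t^2=\min\Big(\frac1{100},\ \frac{hM}{nK},\ \frac{(\gamma-3)^2}{400M}\Big).\tag{12}$$
The space $\mathbb R^{s\times s}$ has a Frobenius-orthogonal basis of orthogonal matrices, given by tensor products of the real Pauli matrices. Tensor this basis with $I_{h/s}$ to obtain $U_1,\dots,U_M$.

Let $\mathcal E$ be the orthogonal projection of $\mathbb R^{h\times h}$ onto their span. It is the average of conjugations by $I_s\otimes O(h/s)$, so $\gamma(\mathcal E)\le1$. For $X$ in this span,
$$\frac1M\sum_uU_u^TXU_u=\frac{\mathrm{Tr}X}h\,I.\tag{13}$$

Draw $Y_1,\dots,Y_M\in\mathbb R^{h\times h}$ with independent $\mathcal N(0,t^2/h)$ entries. Define
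$$\mathcal T(X)=\frac1h\sum_j\langle U_j,X\rangle Y_j .$$
By (13), this map can also be written as
$$\mathcal T(X)=\frac1M\sum_uP_u\,\mathcal E(X)\,U_u,\qquad P_u=\sum_jY_jU_u^TU_j^T .$$
Each $P_u$ has independent $\mathcal N(0,Mt^2/h)$ entries. A standard $h\times h$ Gaussian matrix has norm above $2\sqrt h+z$ with probability at most $e^{-z^2/2}$ [22]. Hence the event
$$\max_j\|Y_j\|_2\le10t,\qquad\max_u\|P_u\|_2\le10t\sqrt M$$
has probability at least $1-2h^2e^{-32h}\ge1/2$. Our prior $\pi$ is the law of $Y$ conditioned on this event. On its support, $\gamma(\mathcal T)\le10t\sqrt M$ and $d(\mathcal T)\le M$.

Divide the groups as evenly as possible into $M$ types. A group of type $j$ has covariance
$$Q_k=\frac12I_p+\frac14\begin{pmatrix}0&U_j&Y_j\\U_j^T&0&0\\Y_j^T&0&0\end{pmatrix},$$
with the second matrix padded by zeros. Its eigenvalues lie in $[1/8,1]$. All these covariances are fixed by
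$$\Psi(X)=\frac{\mathrm{Tr}X}pI_p+\begin{pmatrix}0&\mathcal E(X_{12})&\mathcal T(X_{12})\\ \mathcal E(X_{21})&0&0\\ \mathcal T(X_{21}^T)^T&0&0\end{pmatrix}.$$
The trace term is the average of conjugations by $O(p)$. Transposing both the input and the output of a map preserves its complexity. Hence
$$\gamma(\Psi)\le3+20t\sqrt M\le\gamma,\qquad d(\Psi)\le1+4M\le r,$$
and the prior is supported on $\mathcal F(r,\gamma)$.

**The Bayes risk.** For centered Gaussians with spectra in $[1/8,1]$, the Kullback-Leibler divergence is at most $C$ times the squared Frobenius distance between the covariances. Comparing with $Y=0$, the mutual information between $Y$ and the data satisfies
$$\mathcal I\lesssim nKt^2h\le Mh^2 .$$
By Anderson's inequality and the lower tail of the $\chi^2$ law, every ball of squared radius $c_0Mht^2$ has prior mass at most $\alpha=2(ec_0)^{Mh^2/2}$.

The generalized Fano inequality [24] states that an estimator falls within this radius of $Y$ with probability at most $(\mathcal I+\log2)/\log(1/\alpha)$. For a small universal $c_0$, this is at most $1/2$. Thus every estimator obeys
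$$\mathbb E\sum_j\|\widehat Y_j-Y_j\|_F^2\gtrsim Mht^2 .$$
Given $\widehat Q$, let $\widehat Y_j$ be four times the average of its $(1,3)$ blocks over the groups of type $j$. Each type has at least $K/(2M)$ groups, so the left side is at most $32M$ times the Bayes MSE. Therefore
$$R^*(r,\gamma)\gtrsim ht^2\asymp\min\Big(p,\ \frac{Mp^2}{nK},\ \frac{\gamma^2p}M\Big).$$

Let $M_*=\gamma\sqrt{nK/p}$. If $M_*<1$, take $M=1$. Otherwise take $M\asymp\min(M_*,K,r)$, which (12) permits because $5\le r\le p^2$. In both cases,
$$R^*(r,\gamma)\gtrsim\min\Big(p,\ \frac{p^2}n,\ \frac{rp^2}{nK},\ p\rho\Big).\tag{14}$$

**A known structure.** Let $a=\max(1,\lfloor r/p\rfloor)$ and $v=\min(\lfloor p/a\rfloor,\lfloor r\rfloor)$. Consider covariances supported on $v$ diagonal blocks of size $a$. Averaging over block signs shows that the projection onto these blocks has $\gamma\le1$, and it has $d=va^2\le r$.

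A single block admits a prior with Bayes risk $\gtrsim\min(a,a^2/n)$. For $a\ge3$, this is the argument above with $K=M=1$, dimension $a$, and no constraint on $\Psi$. For $a\le2$, use the two-point prior on $I/2$ and $(1/2+1/(4\sqrt n))I$. Independent priors over all blocks and groups give
$$R^*(r,\gamma)\gtrsim v\min(a,a^2/n)\gtrsim\min(p,r/n).$$
Together with (14), this proves the theorem. ∎

## Appendix C

*Proof of Lemma 1.* The sizes satisfy $D_V\ge1$ and $\sum_Ve^{-D_V}\le1$. We also need a packing bound: for every integer $i\ge1$, a $\delta$-separated subset of $V$ has at most $(2i+1)^{D_V}$ points in any ball of radius $i\delta$.

For linear models this is the volume bound. For the other models, subtract one of the points. This gives $p^2\times K$ matrices of rank at most $2j$ and norm at most $2i\delta$. By [25, Lemma 3.1], the unit-norm matrices of rank at most $2j$ have an $\eta$-net of size $(9/\eta)^{2j(p^2+K+1)}$. Discretizing the norm as well and taking $\eta=c/i$ proves the packing bound for large $C_0$.

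Summing over shells of width $\sqrt{D_V/n}$ around $Q$ gives
$$\sum_{y\in\mathcal Y_V}e^{-n\|y-Q\|^2/1024}\le\sum_{i\ge1}\Big[(2i+1)e^{-(i-1)^2/1024}\Big]^{D_V}\le C^{D_V}.$$
Hence, for large $C_1$, the weights $\omega(V,y)=n\|y-Q\|^2/1024+C_1D_V$ satisfy $\sum_{V,y} e^{-\omega(V,y)}\le1$.

Let $T$ be a tuple of symmetric matrices with $\|T_k\|_2\le1$. The moment generating function of a Gaussian quadratic form gives
$$\log\mathbb E\,e^{\theta n\langle S-Q,T\rangle}\le2\theta^2n\|T\|^2,\qquad|\theta|\le1/4.$$
With $\theta=1/32$, we obtain
$$\mathbb P\Big(2\langle S-Q,T\rangle>\tfrac18\|T\|^2+\frac{64z}n\Big)\le e^{-z}.\tag{15}$$

Fix a candidate $(V_0,y_0)$, and write $\mathrm{pen}(V,y)=\|y-\Pi y\|^2+D_V/n$. Apply (15) with $T=\Pi y-\Pi y_0$ and $z=\omega(V,y)+u$, and take a union bound. Note that
$$\|T\|^2\le2\|\Pi y-Q\|^2+2\|\Pi y_0-Q\|^2,\qquad\|y-Q\|^2\le2\|\Pi y-Q\|^2+2\|y-\Pi y\|^2 .$$
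For large $\kappa$, with probability at least $1-e^{-u}$, all candidates therefore satisfy
$$2\langle S-Q,\Pi y-\Pi y_0\rangle\le\tfrac38\|\Pi y-Q\|^2+\tfrac14\|\Pi y_0-Q\|^2+\kappa\,\mathrm{pen}(V,y)+\frac{64u}n.$$
On this event, minimality in (5) implies
$$\tfrac58\|\widehat Q-Q\|^2\le\tfrac54\|\Pi y_0-Q\|^2+\kappa\,\mathrm{pen}(V_0,y_0)+\frac{64u}n.$$
Choose $y_0$ with $\|y_0-Q\|\le\mathrm{dist}(Q,V_0)+\sqrt{D_{V_0}/n}$. Since $Q\in\mathcal B$, both $\|\Pi y_0-Q\|$ and $\|y_0-\Pi y_0\|$ are at most $\|y_0-Q\|$. Integrating over $u$ completes the proof. ∎

## Appendix D

A generic matrix concentration bound would lose a factor of $\log p$ in the number of groups. The next lemma avoids this loss. For a random matrix $X$, write $[X]=(\mathbb E\|X\|_2^{2p})^{1/(2p)}$.

**Lemma 4.** *Let $x_i\sim\mathcal N(0,\Sigma_i)$, $i=1,\dots,N$, be independent vectors in $\mathbb R^p$ with $\Sigma_i\preceq I$. Let $A_i$ be fixed symmetric matrices of size $\mu\le2e^{2p}$, with $\|A_i\|_2\le R$ and $\|\sum_iA_i^2\|_2\le v$. Then*
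$$\Big[\sum_iA_i\otimes(x_ix_i^T-\Sigma_i)\Big]\lesssim\sqrt{pv}+pR .$$

*Proof.* Add an independent $\mathcal N(0,I-\Sigma_i)$ vector to $x_i$ to obtain a standard Gaussian vector $\xi_i$. Put $Z_i=\xi_i\xi_i^T-I$. Then $\mathbb E(Z_i\mid x_i)=x_ix_i^T-\Sigma_i$, so by Jensen's inequality it suffices to bound $\sum_iA_i\otimes Z_i$. Rescale so that $R=1$, and set $M=\max(1,\lceil v\rceil)$ and $q=2p$.

Wick's formula gives
$$\mathbb E\,\mathrm{Tr}(Z_{i_1}\cdots Z_{i_q})=\sum_\sigma p^{c(\sigma)}\,\mathbf 1\{i\text{ is constant on each block of }\tau(\sigma)\}.$$
Here $\sigma$ ranges over pairings of the $2q$ Gaussian factors that never pair the two factors in the same position. The integer $c(\sigma)$ counts the free coordinate indices. The partition $\tau(\sigma)$ of $\{1,\dots,q\}$ consists of the components connected by $\sigma$, and it has no singletons.

For any partition $\tau$ without singletons, we claim that
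$$\Big\|\sum_{i\text{ constant on the blocks of }\tau}A_{i_1}\cdots A_{i_q}\Big\|_2\le M^{|\tau|}.\tag{16}$$
To see this, give each block an auxiliary space with orthonormal basis $e_0,\dots,e_N$. To the first position of the block, its intermediate positions, and its last position, assign respectively
$$\sum_iA_i\otimes e_0e_i^T,\qquad\sum_iA_i\otimes e_ie_i^T,\qquad\sum_iA_i\otimes e_ie_0^T,$$
acting as the identity on the other auxiliary spaces. Their norms are at most $\sqrt M$, $1$ and $\sqrt M$. The sum in (16) is the compression of their ordered product to $e_0\otimes\dots\otimes e_0$, which proves the claim.

Consequently, with $Z_i'$ independent copies of $Z_1$,
$$\mathbb E\,\mathrm{Tr}\Big(\sum_iA_i\otimes Z_i\Big)^q\le\mu\sum_\sigma p^{c(\sigma)}M^{|\tau(\sigma)|}=\mu\,\mathbb E\,\mathrm{Tr}\Big(\sum_{i=1}^MZ_i'\Big)^q.$$
The standard Wishart bound [22] states that $\|\sum_{i\le M}Z_i'\|_2\lesssim\sqrt{M(p+u)}+p+u$ with probability at least $1-2e^{-u}$. Integrating it gives $[\sum_{i\le M}Z_i']\lesssim\sqrt{Mp}+p$. Since $(\mu p)^{1/q}\lesssim1$, the lemma follows. ∎

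*Proof of Lemma 3.* Split each group into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ samples, with SCMs $S_k'$ and $S_k''$. The matrix $\Xi$ is the average over all such splits of
$$\Xi'=\frac1K\sum_kS_k'\otimes(S_k''-Q_k).$$
It therefore suffices to bound $[\Xi']$. Put $\zeta=p/n$, and let $H$ be the block column with entries $S_1',\dots,S_K'$. Then $\|H\|_2^2=\|\sum_k(S_k')^2\|_2$.

Apply Lemma 4 conditionally on the first halves, with coefficient $S_k'$ for each remaining sample of group $k$. This gives
$$[\Xi']\lesssim\frac{\sqrt\zeta}K[H]+\frac\zeta K\Big(\sum_k[S_k']^{2p}\Big)^{1/(2p)}.\tag{17}$$

Lemma 4 with scalar coefficients gives $[S_k']\lesssim1+\zeta$, and $K^{1/(2p)}\le e$ by assumption. Next apply Lemma 4 to the first halves, with coefficient $e_0e_k^T+e_ke_0^T$ of size $K+1$ in group $k$. The resulting sum is $\lfloor n/2\rfloor$ times the symmetric dilation of $H-\mathbb EH$. Hence
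$$[H]\lesssim\sqrt K+\sqrt{\zeta K}+\zeta .$$
Substituting in (17),
$$[\Xi']\lesssim\frac{\sqrt\zeta+\zeta}{\sqrt K}+\frac{\zeta+\zeta^{3/2}+\zeta^2}K\le\varepsilon+\varepsilon^2 .\qquad∎$$
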